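# The Oracle Complexity of Online Learning with Individual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many calls to an offline optimization oracle are needed to learn online under individual fairness, when violations are reported by a monotone auditing scheme with tolerance $\alpha$. The algorithm of Bechavod (2024) has regret $O(\sqrt T)$ and makes $\tilde O(\alpha^{-2})$ calls in each of the $T$ rounds. We show that, on any sequence of individuals and labels fixed in advance, regret $R\ge\tilde\Omega(\sqrt T)$ and $\tilde O(\alpha^{-2})$ violations are achievable with $\tilde O(T/R+\alpha^{-2})$ calls *in total*, even if the auditors are adaptive. We prove that both terms are necessary. In contrast, if individuals may be chosen in response to previously deployed policies, every learner with non-trivial regret and at most $V$ violations needs $\Omega(T\alpha^{-2}\log(kT/V))$ calls, where $k$ is the number of individuals in a round. In that case the known per-round count is optimal up to a constant factor. Finally, under one-sided label feedback on a fixed sequence, $\tilde O(T^{1/3}+\alpha^{-2})$ calls in total give regret $\tilde O(T^{2/3})$. This was previously the cost of a single round.

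## 1 Introduction

Individual fairness (Dwork et al., 2012) asks that a randomized classifier give close assessments to people who are close under a task-specific distance. Such a distance is rarely available. Gillen et al. (2018) therefore proposed learning from auditors, who inspect the assessments and point to a pair they consider mistreated. Later work removed all structural assumptions on the distance (Bechavod et al., 2020), and allowed panels of auditors whose opinions are combined by voting (Bechavod and Roth, 2023) or by any monotone rule (Bechavod, 2024).

The efficient algorithms in these three papers reach the hypothesis class through an empirical risk minimization (ERM) oracle. Each call amounts to training a model, and auditing is what makes the calls numerous. A call returns one classifier, whereas auditors judge probabilities. Bechavod et al. (2020) estimate these probabilities from $T$ fresh classifiers per round. A main contribution of Bechavod (2024) is to lower this number to $O(\alpha^{-2}\log(kT/\delta))$, where $\delta$ is the failure probability.

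We ask how far this count can be reduced. The answer depends on whether the individuals can react to the learner. If they can, the $\alpha^{-2}$ calls must be paid for every round. If they cannot, the $\alpha^{-2}$ calls are paid once, and are added to the cost of learning with no fairness requirement.

### 1.1 Overview of Results

In the abstract and introduction, $\tilde O$ hides logarithmic factors and polynomial factors in the size $s$ of a separating set for the class. The lower bounds use separating sets of logarithmic size. The table shows the dependence on $T$ and $\alpha$.

| Result | Setting | Regret | Violations | Total calls |
|---|---|---|---|---|
| Bechavod (2024) | full information | $\sqrt T$ | $\alpha^{-1}T^{3/4}$ | $\tilde O(T\alpha^{-2})$ |
| Theorem 3.3 | full information, oblivious | $\sqrt T$ | $\alpha^{-2}$ | $\tilde O(\sqrt T+\alpha^{-2})$ |
| Theorems 4.1(a), 4.4 | full information, oblivious | $R\le T/32$ | $T/1000$ | $\Omega(T/R+\alpha^{-2})$ |
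| Theorem 4.1(b) | full information, adaptive | $T/32$ | $T/1000$ | $\Omega(T\alpha^{-2})$ |
| Bechavod (2024) | one-sided | $T^{2/3}$ | $\alpha^{-1}T^{5/6}$ | $\tilde O(T^{4/3}+T\alpha^{-2})$ |
| Theorem 5.1 | one-sided, oblivious | $T^{2/3}$ | $\alpha^{-2}$ | $\tilde O(T^{1/3}+\alpha^{-2})$ |

Our main result is the additive upper bound (Section 3). Drawing $\alpha^{-2}$ new classifiers at each of $T/R$ checkpoints would give the product of the two terms. Our algorithm instead reweights a growing pool of classifiers, and adds only $\tilde O(1/\alpha)$ of them at a time. The key step, Lemma 3.7, shows that these small additions control regret against the whole class. Each addition is paid for by a gain in accuracy, so few additions can occur. The small number of violations is a by-product.

Section 4 proves the lower bounds, and Section 5 treats one-sided feedback.

### 1.2 Related Work

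The closest work is Bechavod (2024), whose auditing model and separating-set assumption we adopt. The perturbation we use is that of Context-FTPL (Syrgkanis et al., 2016). Its multiplicative stability also underlies the private learner of Neel et al. (2019), and we analyze it through the smoothed potential of Abernethy et al. (2014). Some assumption on the class is needed for oracle efficiency (Hazan and Koren, 2016). Sinha and Vaze (2024, 2025) give improved violation bounds for general adversarial constraints, using projections or explicit weights on all experts.

Oracle calls have also been counted in unconstrained learning. The lazy leader of Kalai and Vempala (2005) makes few calls, but needs losses that are linear in an explicit representation. A separating set does not provide one. Attias et al. (2025, 2026) study trade-offs between regret and ERM calls for general classes. Their results include a regret lower bound of order $T/Q$, up to an additive $O(Q)$, for $Q$ calls against an adaptive adversary. Theorem 4.4 is an analogue for small separating sets and fixed sequences, and borrows their device of hiding future points at random locations. Hazan et al. (2018) bound the number of calls by showing that each one lowers the regret, which cannot fall below $-O(T)$. We combine this idea with a doubling schedule.

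Pools of sampled experts appear in memory-bounded prediction (Peng and Zhang, 2023), and our pool weights are in the style of Herbster and Warmuth (1998). Lemma 3.6 uses the sampling argument of Schapire et al. (1998). Theorem 4.1(a) is an online relative of the iteration lower bound of Klein and Young (2015), and its tail estimate follows Montgomery-Smith (1990).

## 2 Individual Fairness, Auditing Schemes, and Oracle Calls

Let $\mathcal H$ be a class of at least two classifiers $h:\mathcal X\to\{0,1\}$, one of which is constant. The learner is given $|\mathcal H|$ and a *separating set* $e_1,\dots,e_s\in\mathcal X$, on which no two members of $\mathcal H$ agree everywhere. Thus $|\mathcal H|\le 2^s$. Put
$$\kappa=3s^{3/2}\sqrt{\ln|\mathcal H|},\qquad\text{so that}\qquad 2s\le\kappa\le 3s^2 .$$
For a policy $\pi\in\Delta\mathcal H$ and a function $\phi:\mathcal H\to\mathbb R$, write $\pi(x)=\mathbb E_{h\sim\pi}h(x)$ and $\phi(\pi)=\mathbb E_{h\sim\pi}\phi(h)$.

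**Definition 2.1 (Monotone auditing scheme; Bechavod, 2024).** A scheme consists of finitely many symmetric functions $d^1,d^2,\dots:\mathcal X^2\to[0,1]$ and a monotone Boolean function $f$. We assume $f(0,\dots,0)=0$, since otherwise no policy is fair. Auditor $j$ *objects* to $\pi$ on the ordered pair $(x,x')$ at tolerance $\alpha$ if $\pi(x)-\pi(x')>d^j(x,x')+\alpha$. The scheme *flags* the pair if $f$ equals 1 on the vector of objections.

Fix $\alpha\in(0,1]$ and $k\ge2$. In round $t\le T$ the learner deploys a policy $\pi^t$, and $k$ labelled individuals arrive together with a scheme. The learner observes the individuals and labels. Let $\ell_t(h)\in[0,1]$ be the fraction of them that $h$ misclassifies.

If the scheme flags some pair of these individuals for $\pi^t$ at tolerance $\alpha$, one such pair $(x,x')$ is reported. We then set $v_t=1$ and $g_t(h)=h(x)-h(x')$. Otherwise $v_t=0$ and $g_t=0$.

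A policy is *fair* if, in every round, no pair is flagged for it at tolerance $0$. Constant classifiers are fair. The number of violations is $\sum_tv_t$, and
$$\mathrm{Regret}_T=\sup_{\pi^*\text{ fair}}\ \sum_{t=1}^T\big(\ell_t(\pi^t)-\ell_t(\pi^*)\big).$$
The regret in Bechavod (2024) is $k$ times this quantity.

**Definition 2.2 (Oracle learner).** An oracle call takes finitely many points $x_i$ with real weights $w_i$, and returns a maximizer of $\sum_iw_ih(x_i)$ over $\mathcal H$. This is weighted ERM. The learner initially holds the constant members of $\mathcal H$, and acquires others only from the oracle. It deploys mixtures of classifiers it holds. Evaluating these classifiers is free, as is all other computation.

**Definition 2.3 (Adversaries).** An *oblivious* adversary fixes all individuals and labels in advance. An *adaptive* adversary may choose those of round $t$ using the first $t-1$ rounds, including $\pi^1,\dots,\pi^{t-1}$. In both cases the scheme and the reported pair may depend on everything so far, including $\pi^t$.

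**Remark 2.4.** Our learners are audited on the policy they deploy. Bechavod (2024) states guarantees for an implicit distribution, and shows the auditors a mixture of fresh samples from it. In our terms, that mixture is the deployed policy (see Proposition 4.2). Theorem 4.1 does not cover fairness measured only on a distribution that is never computed or audited.

The upper bounds use the auditors only through the following fact, a form of the comparator lemma in Bechavod (2024).

**Lemma 2.5.** If $v_t=1$, then $g_t(\pi^t)-g_t(\pi^*)>\alpha$ for every fair $\pi^*$.

*Proof.* Otherwise, every auditor who objects to $\pi^t$ on the reported pair at tolerance $\alpha$ also objects to $\pi^*$ at tolerance $0$. By monotonicity the pair is flagged for $\pi^*$, a contradiction. ∎

For comparators that are only unflagged at tolerance $\alpha-\epsilon$, the same proof gives a gap of $\epsilon$. All our upper bounds then hold with $\epsilon$ in place of $\alpha$.

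We often use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $e^x$ with probability at most $e^{-x}$.

## 3 Online Learning with Few Oracle Calls

Throughout this section the adversary is oblivious.

### 3.1 Perturbed Leaders

Fix a scale $D>0$. Let $z_1,\dots,z_s$ be independent with density $\frac12e^{-|z|}$, and put $Z(h)=sD\sum_jz_jh(e_j)$. For a score $r:\mathcal H\to\mathbb R$, define
$$\Phi_D(r)=\mathbb E\max_h\,(r+Z)(h),\qquad \mathrm{lead}_r(h)=(r+Z)(h)-\max_{h'\ne h}(r+Z)(h').$$
For $h\neq h'$ the variable $Z(h)-Z(h')$ has a density. Hence leads have no atoms, and the maximizer of $r+Z$ is almost surely unique. Let $p_D(r)$ be its law. Every score below has the form $c+\sum_iw_ih(x_i)$, so a draw from $p_D(r)$ costs one call.

**Lemma 3.1.** Let $p=p_D(r)$.

(a) $\max r\le\Phi_D(r)\le\max r+\kappa D$.

(b) For all $h$, $c\in\mathbb R$ and $\theta\ge0$, $\ \Pr[\mathrm{lead}_r(h)\ge c-\theta]\le e^{\theta/D}\Pr[\mathrm{lead}_r(h)\ge c]$.

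(c) If $\max\phi-\min\phi\le D/2$, then $\Phi_D(r+\phi)\le\Phi_D(r)+\phi(p)+10\,\mathrm{Var}_p(\phi)/D$.

The proof is in Appendix A.

### 3.2 Accuracy with Two Calls per Block

We first ignore fairness. Keeping one perturbed leader for a whole block of rounds costs the variance term in Lemma 3.1(c). Two independent draws can win this variance back, by shifting weight towards whichever is doing better.

> **Algorithm 1 (Scout with block length $B$).** At the start of each block of $B$ rounds, draw $h,h'$ independently from $p_{40B}(r)$, where $-r$ is the sum of the losses since the scout started. In round $t$, let $S$ be the sum of $\ell_\tau(h')-\ell_\tau(h)$ over the earlier rounds $\tau$ of the block. Output the policy $\psi^t$ with weight $\frac12+\frac S{2B}$ on $h$ and the rest on $h'$.

**Lemma 3.2.** Fix a loss sequence and $L>0$. With probability at least $1-e^{-L}$, for all $t$,
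$$\sum_{\tau\le t}\ell_\tau(\psi^\tau)-\min_{h\in\mathcal H}\sum_{\tau\le t}\ell_\tau(h)\le(40\kappa+5L+1)B+\frac t{4B}.$$

*Proof.* Consider a full block, and condition on the past. Let $p$ be its sampling distribution, $\Lambda$ the sum of its losses, and $\sigma^2=\mathrm{Var}_p(\Lambda)$. Put $d_\tau=\ell_\tau(h')-\ell_\tau(h)$, and now let $S=\sum_\tau d_\tau$ over the whole block. The scout's loss in the block is
$$\frac{\Lambda(h)+\Lambda(h')}2-\frac{S^2-\sum_\tau d_\tau^2}{4B}\le\Lambda(p)+X+\frac14,\qquad X:=\frac{\Lambda(h)+\Lambda(h')}2-\Lambda(p)-\frac{S^2}{4B}.$$
Since $\mathbb ES^2=2\sigma^2$ and $|S|\le B$, we have
$$X\le B,\qquad \mathbb EX=-\frac{\sigma^2}{2B},\qquad \mathbb EX^2\le\sigma^2+\frac{\mathbb ES^2}8=\frac54\sigma^2 .$$
The inequality $e^x\le1+x+x^2$ for $x\le1$ now gives $\mathbb E\exp\big(\frac1{5B}(X+\frac{\sigma^2}{4B})\big)\le1$.

Let $r_b$ be the score after $b$ blocks, and put
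$$Y_b=(\text{scout's loss in the first }b\text{ blocks})+\Phi_{40B}(r_b)-\Phi_{40B}(0)-b/4 .$$
By Lemma 3.1(c), the increment of $Y$ over a block is at most $X+\sigma^2/(4B)$. So $e^{Y_b/(5B)}$ is a supermartingale, and with probability at least $1-e^{-L}$ we have $Y_b\le5BL$ for all $b$. By Lemma 3.1(a), the regret after $b$ blocks is then at most $(40\kappa+5L)B+b/4$. An unfinished block adds at most $B$. ∎

### 3.3 Combining a Pool with the Scout

The scout may be very unfair, so it receives only weight $\alpha/8$. The remaining weight goes to a pool of classifiers, which is enlarged in two situations:

- *The pool has fallen behind some classifier.* Then the scout has gained on the pool.
- *Many violations have been reported.* Then every fair policy has gained in Lagrangian score.

Either event lowers our bound on the regret. After enough such events the regret of the current phase is negative, and we can afford to restart at twice the scale.

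Given a target regret $R$ and $\delta\in(0,1)$, set $A=\kappa kT/(\alpha\delta)$ and
$$L=\lceil20\ln A\rceil,\quad n=\Big\lceil\frac{900\kappa L^2}\alpha\Big\rceil,\quad m=\Big\lceil\frac{9L^3n}\kappa\Big\rceil,\quad \nu=\Big\lceil\frac{4L}\alpha\Big\rceil,\quad\gamma=\frac\alpha8 .$$
Phase $j=0,1,\dots$ uses $R_j=2^jR$ and
$$D=\frac{R_j}{4\kappa},\quad\Delta=\frac D{7L^2},\quad\eta=\frac L\Delta,\quad\lambda=\frac\Delta\nu,\quad B=\Big\lfloor\frac\Delta{100(\kappa+L)}\Big\rfloor .$$

> **Algorithm 2.** For $j=0,1,\dots$, do the following. If $R_j>T$, deploy a constant classifier in all remaining rounds. Otherwise start phase $j$ with an empty pool and score $r=0$, and run $n$ epochs as follows.
>
> 1. Draw $m$ classifiers independently from $p_D(r)$, and add them to the pool (a multiset) with weight 0. Then add 1 to every weight in the pool. Start a new scout with block length $B$.
> 2. In each round $t$, let $q^t$ be the normalized pool weights, and deploy $\pi^t=(1-\gamma)q^t+\gamma\psi^t$. After the feedback, define
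> $$\rho_t(h)=\ell_t(q^t)-\ell_t(h)+\lambda v_t\big(g_t(q^t)-g_t(h)-\alpha/4\big).$$
> Add $\rho_t$ to $r$, and multiply the weight of each pool member $h$ by $e^{\eta\rho_t(h)}$.
> 3. Let $\Gamma=\max_{h\in\mathcal H}\sum_t(\ell_t(q^t)-\ell_t(h))$, summed over the epoch so far. Compute $\Gamma$, using one call, at the end of each of the scout's blocks. The epoch is *complete*, and ends, once it contains $\nu$ violations or a computed value of $\Gamma$ is at least $\Delta$.

### 3.4 Regret Analysis

**Theorem 3.3.** Let $28\kappa L^3\sqrt T\le R\le T$. Against any oblivious adversary, Algorithm 2 has the following guarantees.

1. **Accuracy:** with probability at least $1-\delta$, $\mathrm{Regret}_T\le R$.
2. **Fairness:** there are always $O(\kappa L^4\alpha^{-2})$ violations.
3. **Oracle calls:** there are always $O(\kappa^2L^3\,T/R+\kappa L^8\alpha^{-2})$ calls in total, and $O(L^5/\alpha)$ in any one round.

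The remaining computation is polynomial in $T,k,s,1/\alpha$ and $L$.

**Remark 3.4.** The hypothesis forces $T\ge784\kappa^2L^6$. Also $A\ge4$, so $L\ge28$. We use the following consequences without further comment:
$$n,m,L\le A,\qquad 1+\log_2A\le L,\qquad e^L\ge A^{20},\qquad \Delta\ge L\sqrt T,\qquad B\ge\max\Big\{1,\frac{\Delta}{200(\kappa+L)}\Big\}.$$

The proof needs three lemmas about a single phase. Let the phase have $n'\le n$ epochs, of which the last may be cut short by the horizon. Let $r_i$ be the score after $i$ epochs, and put $p_i=p_D(r_i)$. The draws from $p_i$ join the pool at the start of epoch $i+1$.

**Lemma 3.5.**

(a) If $h$ is in the pool during epoch $a+1$, then $r_b(h)-r_a(h)\le\Delta$ for all $a\le b\le n'$.

(b) For every $h\in\mathcal H$ and $i<n'$, $\ r_{i+1}(h)-r_i(h)\le4\Delta$.

(c) An epoch with $v$ violations ends with $\Gamma\ge-2\lambda v$.

*Proof.* (a) Under $q^t$, the function $\rho_t$ has mean $-\lambda v_t\alpha/4$ and takes values in an interval of length $1+2\lambda v_t$. We have $\eta\lambda\le\alpha/4$ and $\eta^2\le1/T$. By Hoeffding's lemma, round $t$ multiplies the total weight by at most
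$$\exp\big(\eta^2/4+\eta^2\lambda^2v_t-\eta\lambda v_t\alpha/4\big)\le e^{1/(4T)}.$$
Step 1 adds at most $n^2m$ weight during the phase, so the total never exceeds $e^{1/4}n^2m\le e^L$. The weight of $h$ after epoch $b$ is at least $\exp(\eta(r_b(h)-r_a(h)))$. The claim follows since $L/\eta=\Delta$.

(b) When the last block of the epoch begins, $\Gamma<\Delta$. So $\Gamma\le\Delta+B\le2\Delta$ at the end of the epoch. The violations contribute at most $2\lambda\nu=2\Delta$.

(c) By Jensen's inequality, the rounds of the epoch multiply the total weight by at least $e^{-\eta\lambda v\alpha/4}$. They multiply each individual weight by at most $e^{\eta(\Gamma+2\lambda v-\lambda v\alpha/4)}$. Comparing the two gives the claim. ∎

Pool members cannot gain much score. We next deduce that the classifiers which do gain must have been unlikely to be drawn.

A *window* is an interval $W=[a,a+u]\subseteq[0,n']$ such that $u$ is a power of two, $u$ divides $a$, and $a\ge u-1$. Its *run-up* is the set $\{a-u+1,\dots,a\}$. Put
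$$E_W=\{h\in\mathcal H: r_{a+u}(h)-r_a(h)>3\Delta\}.$$

**Lemma 3.6.** With probability at least $1-Le^{-L}$, every window $W=[a,a+u]$ of the phase satisfies $\sum_{i\le a}p_i(E_W)\le3u^2L^2/m$.

*Proof.* The set $E_W$ depends on the draws, so we approximate it by members of a family fixed in advance. Let $\mathcal G$ consist of the functions $h\mapsto h(x)-h(x')$, where $x$ and $x'$ arrive in the same round. This set is fixed in advance, contains $0$, and has at most $k^2T$ elements.

Fix $u$ and put $K=2u^2L$. Let $\mathcal F_u$ be the family of sets
$$\Big\{h:\ \sum_{t\in I}\ell_t(h)+\frac{u\Delta}K\sum_{l=1}^Kb_l(h)<c\Big\},$$
where $I$ is an interval of rounds, $b_1,\dots,b_K\in\mathcal G$, and $c\in\mathbb R$. For given $I$ and $b_1,\dots,b_K$, the left-hand side takes at most $(kT+1)(2K+1)$ values. Therefore
$$|\mathcal F_u|\le T^2(k^2T)^K\big((kT+1)(2K+1)+1\big)\le A^{5K}\le e^{u^2L^2/2}.$$

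For a fixed set $F$ and a draw $h\sim p$, we have $\mathbb E\exp\big(p(F)/2-\mathbf 1[h\in F]\big)\le1$. Apply Ville's inequality to the product of these factors over the pool draws of the phase. Take a union bound over $\mathcal F_u$ and over the at most $L$ values of $u$. With probability at least $1-Le^{-L}$, for all $u$, all $F\in\mathcal F_u$ and all $a<n'$,
$$\frac m2\sum_{i\le a}p_i(F)\le\#\{\text{draws from }p_0,\dots,p_a\text{ that lie in }F\}+u^2L^2.\tag{1}$$

Fix a run satisfying (1) and a window $W=[a,a+u]$. Let $I$ be the rounds of epochs $a+1,\dots,a+u$. They contain at most $u\nu$ violations, so
$$r_{a+u}-r_a=c_0-\sum_{t\in I}\ell_t-u\Delta\,\bar g,$$
where $c_0$ is a constant and $\bar g$ is the average of a list of $u\nu$ members of $\mathcal G$, padded with zeros.

Draw $b_1,\dots,b_K$ independently and uniformly from this list. Let $\phi$ be the function above with $\bar g$ replaced by $\frac1K\sum_lb_l$, and let $F=\{h:\phi(h)>2\Delta\}$. Then $F\in\mathcal F_u$. By Hoeffding's inequality, for each $h$, the value $\phi(h)$ deviates from $r_{a+u}(h)-r_a(h)$ by at least $\Delta$ in a given direction with probability at most $e^{-K/(2u^2)}=e^{-L}$.

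So each member of $E_W$ lies in $F$ with probability at least $1-e^{-L}$. By Lemma 3.5(a), each draw from $p_0,\dots,p_a$ lies in $F$ with probability at most $e^{-L}$. Averaging (1) over $F$ gives
$$(1-e^{-L})\frac m2\sum_{i\le a}p_i(E_W)\le nme^{-L}+u^2L^2\le1+u^2L^2,$$
which implies the claim. ∎

**Lemma 3.7.** If the conclusion of Lemma 3.6 holds, then $\max_{h\in\mathcal H}r_{n'}(h)\le3\kappa D$.

*Proof.* Fix the run. Draw one new perturbation $Z$ at scale $D$, used only in this proof. Put $y_i=r_i+Z$ and $M_i=\max_hy_i(h)$. Call a window $W$ *active* if some $h\in E_W$ satisfies $y_i(h)\ge M_i-D$ for every $i$ in the run-up of $W$. Let $N$ be the number of active windows.

*Step 1: few windows are active.* By Lemma 3.1(b), $\Pr[y_i(h)\ge M_i-D]\le e\,p_i(h)$. For a window of length $u$, with $i$ ranging over its run-up,
$$\Pr[W\text{ is active}]\le e\sum_{h\in E_W}\min_ip_i(h)\le\frac eu\sum_ip_i(E_W)\le\frac{9uL^2}m .$$
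There are at most $n/u$ windows of length $u$, and at most $L$ lengths. Hence $\mathbb EN\le9L^3n/m\le\kappa$.

*Step 2: every interval $J\subseteq[0,n']$ with integer endpoints splits into at most $2L^2$ windows whose run-ups lie in $J$.* First split $J$ into at most $2L$ aligned dyadic intervals. Then split each such interval $[a,a+u]$ into $[a,a+1]$ and the intervals $[a+w,a+2w]$ for $w=1,2,4,\dots,u/2$. These are at most $L$ windows, and their run-ups lie in $[a,a+u]$.

*Step 3: each rise of $M$ produces an active window.* Let $\theta=6L^2\Delta$, so that $\theta+4\Delta\le D$. Put $i_0=0$, and let $i_l$ be the first index after $i_{l-1}$ with $M_{i_l}>M_{i_{l-1}}+\theta$, if there is one. Then $M_{i_l}\ge M_i$ for all $i\le i_l$. By Lemma 3.5(b), also $M_{i_l}\le M_{i_{l-1}}+D$.

Fix $l\ge1$, and let $h$ maximize $y_{i_l}$. Let $i'$ be the last index before $i_l$ with $y_{i'}(h)<M_{i_l}-\theta$. The index $i_{l-1}$ has this property, so $i'\ge i_{l-1}$. By the choice of $i'$ and Lemma 3.5(b), every $i\in[i',i_l]$ satisfies
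$$y_i(h)\ge M_{i_l}-\theta-4\Delta\ge M_i-D .$$
The score of $h$ rises by more than $\theta=2L^2\cdot3\Delta$ over $[i',i_l]$. By Step 2, $h\in E_W$ for some window $W$ that lies in $[i',i_l]$ together with its run-up. This window is active.

Since $W\subseteq[i_{l-1},i_l]$, different values of $l$ give different windows. So at most $N$ indices $i_l$ with $l\ge1$ exist, and $M_{n'}\le M_0+(N+1)D$. Taking expectations over $Z$ and using Lemma 3.1(a),
$$\max r_{n'}\le\Phi_D(r_{n'})\le\kappa D+(\kappa+1)D\le3\kappa D.\qquad∎$$

*Proof of Theorem 3.3.* At most $L$ phases have $R_j\le T$. Hence there are at most $Ln\nu=O(\kappa L^4\alpha^{-2})$ violations, and at most $Lnm=O(\kappa L^8\alpha^{-2})$ pool draws. Each block costs three further calls. There are at most $T/B_0+Ln$ blocks, where $B_0=\Omega(R/(\kappa^2L^3))$ is the block length of phase 0. A single round uses at most $m+3$ calls. This proves parts 2 and 3.

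At most $T$ scouts are started. Each uses fresh randomness, and the losses from its starting round to round $T$ are fixed. Apply Lemma 3.2 to each scout, imagined to run until round $T$. The bound holds at all times, so it holds when the epoch ends. Thus, except with probability $(T+L^2)e^{-L}\le\delta$, Lemma 3.2 applies in every epoch and Lemma 3.7 applies in every phase. Assume this, and let $\pi^*$ be any fair policy.

We have $|g_t(\pi^t)-g_t(q^t)|\le2\gamma=\alpha/4$. When $v_t=1$, Lemma 2.5 therefore gives $g_t(q^t)-g_t(\pi^*)-\alpha/4\ge\alpha/2=4\gamma$. So in every round of a phase,
$$\ell_t(\pi^t)-\ell_t(\pi^*)\le\rho_t(\pi^*)+\gamma\big[\ell_t(\psi^t)-\ell_t(q^t)-4\lambda v_t\big].\tag{2}$$

Consider an epoch with $\tau$ rounds and $v$ violations. Since $(40\kappa+5L+1)B\le\Delta/2$, Lemma 3.2 bounds the sum of the brackets in (2) over the epoch by
$$\frac\Delta2+\frac\tau{4B}-(\Gamma+4\lambda v).$$
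By Lemma 3.5(c), $\Gamma+4\lambda v\ge2\lambda v\ge0$. If the epoch is complete, then $\Gamma\ge\Delta$ or $\lambda v=\Delta$, and in both cases $\Gamma+4\lambda v\ge\Delta$.

Now sum (2) over phase $j$, and suppose it has $c$ complete epochs. By Lemma 3.7, the regret to $\pi^*$ in this phase is at most
$$3\kappa D+\frac{\gamma\Delta}2+\frac{\gamma T}{4B}-\frac{\gamma\Delta c}2\ \le\ R_j-\frac{\gamma\Delta c}2 .$$
Here we used $R_j=4\kappa D$ and $\gamma T/(4B)\le7(\kappa+L)\Delta/L^2\le\kappa\Delta$. If $c=n$, then $\gamma\Delta c/2\ge56\kappa L^2\Delta=2R_j$, so the phase has regret at most $-R_j$.

Let $f$ be the value of $j$ in round $T$. All earlier phases have $n$ complete epochs. The rounds with $j=f$ contribute at most $R_f$; this is trivial if $R_f>T$. The total regret is therefore at most $R_f-\sum_{j<f}R_j=R$. ∎

**Remark 3.8.** Suppose only a fixed set of at most $T'\le T$ rounds is labelled, and put $\ell_t=0$ in the others. Let blocks count labelled rounds only, and switch to the constant classifier when $R_j>T'$. Then Theorem 3.3 holds with $T'$ in place of $T$, except inside $A$ and $L$. Indeed, unlabelled rounds contribute no $\eta^2/4$ term in Lemma 3.5(a), and they affect neither the scout, nor $\Gamma$, nor the regret. The proof also allows any round to go unaudited, with $v_t=0$.

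## 4 Lower Bounds

### 4.1 The Cost of the Tolerance

The first lower bound holds even if the learner knows both the class and the auditor.

**Theorem 4.1.** Let $\alpha\le1/10$, $Q\ge1$ and $0<V\le T/1000$. There are a class with a separating set of size $O(\log(Q/\alpha))$, and one fixed auditor whose distance is a pseudometric, with the following property. Suppose a learner makes at most $Q$ calls, and guarantees expected regret at most $T/32$ and at most $V$ expected violations.

(a) If the guarantee holds against oblivious adversaries, then $Q\ge\dfrac{\ln(kT/V)}{2400\,\alpha^2}$.

(b) If it holds against adaptive adversaries, then $Q\ge\dfrac{T\ln(kT/V)}{9600\,\alpha^2}$.

*Proof.* Let $N=\lceil16Q/\alpha^2\rceil$ and $\mathcal X=\{0,1\}^N$. The class consists of the two constants and the coordinates $h_j(x)=x_j$. Assigning distinct non-constant binary codewords to the coordinates gives a separating set of size $\lceil\log_2(N+2)\rceil$. Let $\pi^*$ be uniform over the coordinates, and let $d(x,x')=|\pi^*(x)-\pi^*(x')|$. Then $\pi^*$ is fair.

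In case (a), let $O_t=\emptyset$. In case (b), let $O_t$ be the set of coordinates with positive weight in at least one of $\pi^1,\dots,\pi^{t-1}$. A fair coin decides the type of each round.

- *Accuracy round.* With equal probability, all individuals are $\mathbf 1$ with label 1, or all are $\mathbf 0$ with label 0.
- *Audit round.* There are $\lfloor k/2\rfloor$ independent pairs $(x,\mathbf 1-x)$, where $x_j=1$ for $j\in O_t$ and the other bits are uniform. If $k$ is odd, add the individual $\mathbf 0$. All labels are independent fair coins.

Let $c_t$ be the weight of $\pi^t$ on the constants. Given $\pi^t$ and the past, the expected regret to $\pi^*$ in round $t$ is $c_t/4$. So $\mathbb E\sum_tc_t\le T/8$, and in expectation at most $T/4$ rounds have $c_t>1/2$.

Let $F_t$ be the set of coordinates outside $O_t$ with positive weight in $\pi^t$. Then $|O_t|+|F_t|\le Q$. Put $\mu=Q$ in case (a), and $\mu=4Q/T$ in case (b). In case (b) the sets $F_t$ are disjoint, with total size at most $Q$. So in either case at most $T/4$ rounds have $|F_t|>\mu$. Call round $t$ *exposed* if $c_t\le1/2$ and $|F_t|\le\mu$. In expectation at least $T/2$ rounds are exposed.

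Condition on the past and on $\pi^t$ in an exposed audit round, and consider one pair. Write $w_j$ for the weight of $h_j$, and put $\xi_j=2x_j-1$. Then
$$\pi^t(x)-\pi^t(\mathbf 1-x)=\sum_{j\in O_t}w_j+\sum_{j\in F_t}w_j\xi_j,\qquad d(x,\mathbf 1-x)=\frac1N\Big|\sum_j\xi_j\Big|.$$

Let $b=\lfloor1/(100\alpha^2)\rfloor\ge1/(200\alpha^2)$. Split $F_t$ into at most $\lceil\mu/b\rceil$ groups of size at most $b$. For a group $G$, the sum $S=\sum_{j\in G}w_j\xi_j$ is symmetric and satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32>1/11$,
$$S\ge\frac12\sqrt{\mathbb ES^2}\ge\frac1{2\sqrt b}\sum_{j\in G}w_j .$$
If this happens in every group, the two assessments differ by at least $(1-c_t)/(2\sqrt b)\ge1/(4\sqrt b)>2\alpha$.

Independently, by Chebyshev's inequality, the $\xi_j$ outside $O_t\cup F_t$ have a sum of absolute value at most $2\sqrt N$ with probability at least $3/4$. In that case $d(x,\mathbf 1-x)\le Q/N+2/\sqrt N\le\alpha$. So the pair is flagged with probability at least $\frac34\,11^{-\lceil\mu/b\rceil}\ge\frac1{15}11^{-\mu/b}$.

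An exposed round is an audit round with probability $1/2$, and it then has at least $k/3$ independent pairs. Using $1-e^{-x}\ge\frac12\min\{1,x\}$, we obtain
$$V\ge\frac T8\min\Big\{1,\ \frac k{45}\,11^{-\mu/b}\Big\}.$$
Since $V<T/8$, this gives $11^{\mu/b}\ge kT/(360V)$. As $kT/V\ge2000$, the right-hand side is at least $(kT/V)^{1/5}$. Hence $\mu\ge\ln(kT/V)/(2400\alpha^2)$, which proves both parts. ∎

The resampling approach of Bechavod (2024) matches part (b). Appendix A verifies this in our model, using a fixed Lagrange multiplier as in Bechavod et al. (2020).

**Proposition 4.2.** There is a learner making $\lceil8\alpha^{-2}\ln(4kT/\delta)\rceil$ calls per round which, against any adaptive adversary and with probability at least $1-\delta$, has regret $O(\kappa\sqrt T+\sqrt{T\ln(2/\delta)})$ and $O(\alpha^{-2}(\kappa+\sqrt T))$ violations.

For example, let $T^{-1/5}\le\alpha\le1/10$, $k\le T$ and $\delta=1/T$. On classes with $s=O(\log T)$, this learner has $O(T^{9/10})$ expected violations and makes $O(T\alpha^{-2}\log(kT))$ calls. For large $T$, Theorem 4.1(b) shows that its guarantees cannot be met with fewer calls, up to a constant factor.

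**Remark 4.3.** If the individuals could depend on the current mixture $\pi^t$, we could include its support in $O_t$ and take $\mu=0$. The proof would then give at least $T/180$ expected violations for every $Q\le\alpha^2N/16$, a number exponential in $s$. This is why Definition 2.3 does not allow such dependence.

### 4.2 The Cost of Accuracy

**Theorem 4.4.** Let $1\le Q\le T/4$ be an integer. For every learner making at most $Q$ calls, there are a class with a separating set of size $\lceil\log_2(4Q+2)\rceil$ and a fixed sequence on which its expected regret is at least $T/(32Q)$. The auditor never objects.

*Proof.* Take $d\equiv1$, so that all policies are fair. Let $b=\lfloor T/(4Q)\rfloor\ge T/(8Q)$, and divide the first $4Qb$ rounds into $4Q$ segments of length $b$.

The *null class* on $\mathbb R$ consists of the two constants and $h_1,\dots,h_{4Q}$. The $h_j$ take distinct non-constant patterns on a separating set outside $[0,1]$, and vanish elsewhere. Round $t$ presents $k$ copies of $(x_t,y_t)$, drawn independently and uniformly from $[0,1]\times\{0,1\}$. To form the true class, choose a segment $i$ and an index $j$ independently and uniformly, and alter $h_j$ so that $h_j(x_t)=y_t$ throughout segment $i$. The oracle breaks ties by a fixed order.

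Compare the true run with a *null run*, which uses the null class, the same data and the same coins. The null run is independent of $(i,j)$. Charge each call to the round of the next deployment.

Fix $l\le b$, and let $t$ be the $l$-th round of segment $i$. Let $G$ be the event that, among the null run's calls charged to rounds up to $t$, none returns $h_j$ and none is charged to segment $i$. Then $\Pr[G]\ge1-\frac14-\frac14=\frac12$.

Calls charged to earlier segments almost surely contain no point of segment $i$. So on $G$ the two runs receive the same answers, and deploy the same $\pi^t$. Neither $G$ nor the null run's $\pi^t$ depends on $y_t$. The learner's expected loss in round $t$ is therefore at least $1/4$, while the altered $h_j$ has loss 0.

Outside segment $i$, the label $y_t$ is independent of the class, of $x_t$ and of $\pi^t$, so the learner and $h_j$ both have expected loss $1/2$. The expected regret is thus at least $b/4\ge T/(32Q)$. By averaging, some fixed class and sequence attain this bound. ∎

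Theorems 4.1(a) and 4.4 show that the number of calls in Theorem 3.3 is optimal up to polylogarithmic factors, for classes with separating sets of logarithmic size. Allowing as many as $T/1000$ violations would not reduce it further.

## 5 Partial Information

Now suppose the learner predicts with a classifier drawn from $\pi^t$, and sees a label only when it predicts 1. We assume in this section that $\mathcal H$ contains the all-ones classifier. Deploying it reveals every label and causes no violation, so we can explore as in apple tasting (Helmbold et al., 2000).

**Theorem 5.1.** Let $60\kappa^{2/3}L^2T^{2/3}\le R\le T$. Under one-sided feedback, there is a learner whose regret against any oblivious adversary is at most $R$ with probability at least $1-2\delta$. Its violations and oracle calls obey parts 2 and 3 of Theorem 3.3.

*Proof.* Put $\beta=R/(5T)$, so that $\beta^3T\ge1728\kappa^2L^6$. Run Algorithm 2 as in Remark 3.8, with $T'=2\beta T$ and target regret $R'=\beta^2T$. These satisfy $28\kappa L^3\sqrt{T'}\le R'\le T'$. Let $\hat\pi^t$ be the policy it proposes.

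In each round, toss an independent coin $c_t$ with mean $\beta$.

- If $c_t=1$, deploy the all-ones classifier, and pass the round to Algorithm 2 as labelled and unaudited.
- If $c_t=0$, deploy $\hat\pi^t$, and pass on only the audit.

If more than $T'$ coins equal 1, switch permanently to the all-ones classifier. This has probability at most $e^{-\beta T/3}\le e^{-L}$. Since $T'/R'=10T/R$, the bounds on violations and calls follow.

Let $\xi_t(h)=\ell_t(\hat\pi^t)-\ell_t(h)$, using the true losses. Conditional on the coins, the labelled rounds form a fixed set. If there are at most $T'$ of them, then with probability at least $1-\delta$ every fair $\pi^*$ satisfies $\sum_tc_t\xi_t(\pi^*)\le\beta^2T$.

The value $\xi_t(h)\in[-1,1]$ is determined before $c_t$ is tossed. So $\exp(\beta(\beta-c_t)\xi_t(h))$ has conditional mean at most $e^{\beta^3}$. By Ville's inequality and a union bound, with probability at least $1-e^{-L}$, every $h\in\mathcal H$ satisfies
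$$\beta\sum_t(\beta-c_t)\xi_t(h)\le\beta^3T+\ln|\mathcal H|+L\le2\beta^3T .$$
By linearity the same holds for $\pi^*$. Combining the two bounds gives $\sum_t\xi_t(\pi^*)\le3\beta T$. Exploration adds at most $2\beta T$, for a total of $5\beta T=R$. The failure probability is at most $\delta+2e^{-L}\le2\delta$. ∎

The classes in Section 4 contain the all-ones classifier, and the lower bounds there hold with full feedback. So this number of calls is also optimal, in the same sense as before.

## 6 Conclusion and Future Directions

For classes with small separating sets, individually fair learning takes $\tilde\Theta(T/R+\alpha^{-2})$ oracle calls when the individuals are fixed in advance, and $\tilde\Theta(T\alpha^{-2})$ when they can respond to past policies. Adaptivity of the auditors alone costs at most polylogarithmic factors.

We have not optimized the logarithms or the powers of $s$, and we make no claim that $T^{2/3}$ is the best regret under one-sided feedback. One natural adversary also remains open: one who sees the assessments given to past individuals, but not the policies that produced them. Reusing classifiers against this adversary resembles reusing a sample in adaptive data analysis, so lower bounds from that area (Hardt and Ullman, 2014) may be relevant.

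## Appendix A: Proofs from Sections 3 and 4

*Proof of Lemma 3.1.* (a) The lower bound holds because $\mathbb EZ(h)=0$. For $u^2\le1/2$ we have $\mathbb Ee^{uz_j}=(1-u^2)^{-1}\le e^{2u^2}$. Hence, for such $u>0$,
$$\mathbb E\max_h\sum_jz_jh(e_j)\le\frac{\ln|\mathcal H|}u+2us .$$
The choice $u=\sqrt{\ln|\mathcal H|/(2s)}$ is admissible, and makes the right-hand side at most $3\sqrt{s\ln|\mathcal H|}$. Multiplying by $sD$ gives the upper bound.

(b) Shift each $z_j$ by $\theta(2h(e_j)-1)/(sD)$. Every $h'\ne h$ differs from $h$ on some $e_j$, so the shift raises $Z(h)-Z(h')$ by at least $\theta$. It therefore maps the first event into the second. The shift has $\ell_1$ norm $\theta/D$, so it changes the density of $z$ by a factor of at most $e^{\theta/D}$.

(c) Subtract a constant from $\phi$ so that $\phi(p)=0$. Then $|\phi|\le D/2$. Let $h_1$ and $h_2$ maximize $r+Z$ and $r+\phi+Z$, respectively. Since $\mathbb E\phi(h_1)=0$,
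$$\Phi_D(r+\phi)-\Phi_D(r)\le\mathbb E\phi(h_2)=\mathbb E\big[\phi(h_2)-\phi(h_1)\big].$$
If $h_1\ne h_2$, then $|\mathrm{lead}_r(h_1)|$ and $|\mathrm{lead}_r(h_2)|$ are both at most $(r+Z)(h_1)-(r+Z)(h_2)$, which is at most $\phi(h_2)-\phi(h_1)$. Considering whichever of $h_1,h_2$ has the larger value of $|\phi|$, we get
$$\phi(h_2)-\phi(h_1)\le\sum_h2|\phi(h)|\cdot\mathbf 1\big[\,|\mathrm{lead}_r(h)|\le2|\phi(h)|\,\big].$$
By (b), for $0\le\theta\le D$,
$$\Pr\big[|\mathrm{lead}_r(h)|\le\theta\big]\le(e^{\theta/D}-e^{-\theta/D})\,p(h)\le\frac{5\theta}{2D}\,p(h).$$
Taking expectations gives the bound $10\sum_hp(h)\phi(h)^2/D$. ∎

*Proof of Proposition 4.2.* Let $D=3\sqrt T$ and $\lambda=\alpha D/80$. Put $r_t=-\sum_{\tau\le t}(\ell_\tau+\lambda g_\tau)$ and $p^t=p_D(r_{t-1})$. In round $t$, deploy the uniform mixture $\pi^t$ of $\lceil8\alpha^{-2}\ln(4kT/\delta)\rceil$ fresh draws from $p^t$.

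Given the past, these draws are independent of the individuals and labels of round $t$. By Hoeffding's inequality, with probability at least $1-\delta/2$, we have $|\pi^t(x)-p^t(x)|\le\alpha/4$ for every round $t$ and every individual $x$ in it. On this event, Lemma 2.5 gives $g_t(p^t)-g_t(\pi^*)\ge\alpha v_t/2$ for every fair $\pi^*$.

The function $\ell_t+\lambda g_t$ takes values in an interval of length $1+2\lambda v_t\le D/2$, so its variance is at most $\frac12+2\lambda^2v_t$. Summing Lemma 3.1(c) over the rounds and applying Lemma 3.1(a), we get
$$\sum_t\big(\ell_t(p^t)-\ell_t(\pi^*)\big)+\Big(\frac{\lambda\alpha}2-\frac{20\lambda^2}D\Big)\sum_tv_t\le\kappa D+\frac{5T}D .$$
The coefficient of $\sum_tv_t$ equals $\alpha^2D/320$, and the first sum is at least $-T$. This bounds the number of violations. The inequality also shows that the first sum is $O(\kappa\sqrt T)$. Finally, by Azuma's inequality, $\sum_t(\ell_t(\pi^t)-\ell_t(p^t))\le\sqrt{2T\ln(2/\delta)}$ with probability at least $1-\delta/2$. ∎
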